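# The Optimal Generalization Rate of In-Context Learning Under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the loss of a frozen softmax Transformer on its demonstrations predicts its loss on a query, when the prompt has an arbitrary joint distribution. The bound of Shen, Wang, and Xiang for this setting involves unobservable conditional losses and a kernel approximation error that can grow exponentially with depth. We prove a bound for the exact model in terms of the observed loss, together with a matching lower bound. For $N$ demonstrations, depth $N_L$, attention width $d\le 2^{N_L}$ and fixed key dimension $r$, the worst-case generalization gap beyond the discrepancy is, at confidence $1-\delta$,

$$\Theta\left(\min\left\{1,\sqrt{\frac{d\,N_L^{\,r+2}/(\log N_L)^r+\log(1/\delta)}{N}}\right\}\right).$$

The dependence on depth is thus polynomial. For growing $r$, the two bounds agree up to a constant factor in the depth. When the observed loss is small and $r$ is fixed, we also obtain the rate $\widetilde O(1/N)$.

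## Introduction

In-context learning (ICL) lets a language model solve a task from demonstrations placed in its prompt (Brown et al. 2020). These demonstrations are rarely independent. They may come from one document, or be written in response to earlier ones.

Shen, Wang, and Xiang (2026) analyze such prompts through the gradient stability of a dual model with $M$ random features. For a Transformer whose layers are $L_T$-Lipschitz, their Theorem 10 and Corollary 11 bound the conditional risk by

$$\text{Empirical Loss}+\mathrm{disc}_{\mathcal F}+O\left(\frac{N_L}{N}+\frac1{\sqrt N}\right)+O\left(\frac{L_T^{N_L}}{\sqrt M}\right).\tag{1}$$

Here $\mathrm{disc}_{\mathcal F}$ measures the shift between the demonstrations and the query. Two issues remain. The last term is exponential in the depth and does not decrease with $N$. Also, the first term averages *conditional expected* losses of the random-feature model, so it cannot be computed from the prompt.

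We resolve both issues by counting the predictors that prompts can induce. A prompt reaches the query only through one analytic function per attention head. Depth can amplify an error in these functions exponentially. In fixed key dimension, however, polynomially many bits describe them to exponential precision. Conversely, dependent demonstrations can use that many bits to overfit.

This paper makes three contributions:

- We bound the risk of the exact softmax model by its observed loss (Theorem 4). There is no kernel approximation term and no assumption on the dependence. For fixed $r$, the factor $L_T^{N_L}$ enters only through a power of its logarithm.
- We prove a matching lower bound for causal ReLU Transformers with bounded weights (Theorem 5 and Corollary 6).
- We show that (1) becomes false if its first term is read as the observed loss (Proposition 7). A complexity term such as ours is therefore necessary.

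## Related Work

The closest work is Shen, Wang, and Xiang (2026), which builds on the dual model of Ren and Liu (2024) and the discrepancy of Kuznetsov and Mohri (2018). The latter also give covering-number bounds for arbitrary processes, and our Lemma 1 is a routine variant of these.

Li et al. (2023) treat i.i.d. prompts and stable dynamical systems, with stability constants exponential in depth. Gong et al. (2025) give PAC-Bayesian bounds. S. Chen et al. (2026) prove $N^{-1/2}$ convergence to the infinite-context limit for i.i.d. tokens. Li and Long (2026) study overfitting caused by adaptively chosen examples. Covers of the *weights*, as in Ching et al. (2026), control generalization across pretraining tasks. Meyer et al. (2025) cover *prompts* in Wasserstein distance to limit memorization. Their entropy estimate is polynomial in the inverse precision, which would be exponential in depth here.

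Several of our tools are known. The polynomial estimate in Lemma 2 is the usual entropy argument for Gaussian kernels (Kühn 2011; Steinwart and Fischer 2021), and the sampling estimate is Maurey's (Pisier 1981). Polynomials and coresets are also used to accelerate and compress attention (Alman and Song 2023; J. Chen et al. 2026; Liberty, Andoni, and Kleiner 2026). Our lower bound uses lattice interpolation (Chung and Yao 1977), Cantor coding and bit extraction (Siegelmann and Sontag 1995; Bartlett, Maiorov, and Meir 1998), and the majority argument familiar from VC theory.

## Preliminaries

### In-Context Learning Setting

Let $Z_1,\dots,Z_{N+1}$ be random examples in a standard Borel space $\mathcal Z$, with any joint law. The demonstrations are $\mathcal D=(Z_1,\dots,Z_N)$, and $\mathcal G_i$ is the history $(Z_1,\dots,Z_i)$. Each example has a demonstration encoding and a query encoding, both blocks of $L$ tokens. The query encoding may hide the answer. All maps are assumed measurable.

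The Transformer has $N_L$ layers of $H$ heads. Each head has key dimension $r$ and value dimension $p\ge r$ (pad the values with zeros if necessary). The *attention width* is $d=Hp$. The embedding dimension is unrestricted.

In layer $l$, matrices $W_Q^{(l)},W_K^{(l)},W_V^{(l)}$ map each hidden state to its queries, keys and values for all heads. The factor $r^{-1/2}$ is absorbed into $W_Q^{(l)}$. Token $s$ is updated by

$$a_{s,h}=\frac{\sum_{i\in I_s}e^{\langle q_{s,h},k_{i,h}\rangle}v_{i,h}}{\sum_{i\in I_s}e^{\langle q_{s,h},k_{i,h}\rangle}},\qquad x_s^{(l)}=F^{(l)}\big(x_s^{(l-1)},(a_{s,h})_{h\le H}\big).$$

The masks $I_s$ are fixed and nonempty. Demonstration tokens do not attend to the query block, and query tokens attend to all demonstration tokens. This covers causal and prefix masks, with or without skip connections.

For $D\in\mathcal Z^N$, let $f_D(z)=\ell(\hat y,z)$, where $\hat y$ is the final state of the last token when $z$ is the query. Put $\mathcal F=\{f_D:D\in\mathcal Z^N\}$.

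**Assumption 1 (Boundedness).** *There are $R,\kappa\ge1$ such that the following hold. On every prompt, all hidden states have norm at most $R$. The matrices $W_Q^{(l)},W_K^{(l)},W_V^{(l)}$ have spectral norm at most $\kappa$, and each $F^{(l)}$ is $\kappa$-Lipschitz. The loss lies in $[0,1]$ and is $L_{\rm loss}$-Lipschitz in $\hat y$.*

Write $\rho=\kappa R$. Throughout, $C$ denotes a sufficiently large constant depending only on $R,\kappa,L_{\rm loss}$.

For a fixed function $f$, define

$$\mathcal L(f)=\mathbb E[f(Z_{N+1})\mid\mathcal G_N],\quad \bar{\mathcal L}(f)=\frac1N\sum_{i=1}^N\mathbb E[f(Z_i)\mid\mathcal G_{i-1}],\quad \hat{\mathcal L}(f)=\frac1N\sum_{i=1}^Nf(Z_i).$$

We use regular conditional distributions, so these functionals can be evaluated at the random function $f_{\mathcal D}$. The *observed loss* $\hat{\mathcal L}(f_{\mathcal D})$ is computed by submitting each demonstration as a query. Following Kuznetsov and Mohri (2018), the discrepancy is

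$$\mathrm{disc}_{\mathcal F}=\sup_{f\in\mathcal F}\big(\mathcal L(f)-\bar{\mathcal L}(f)\big).$$

We study

$$\mathrm{gap}=\mathcal L(f_{\mathcal D})-\hat{\mathcal L}(f_{\mathcal D})-\mathrm{disc}_{\mathcal F}\ \le\ \bar{\mathcal L}(f_{\mathcal D})-\hat{\mathcal L}(f_{\mathcal D}).$$

### The Exact Dual Model

Let $(k_i,v_i)_{i\le NL}$ be the keys and values of the demonstration tokens in head $h$ of layer $l$. They depend only on $D$. Define

$$\Psi^D_{l,h}(q)=\frac1{NL}\sum_{i=1}^{NL}e^{\langle q,k_i\rangle}\,(v_i/\rho,\,1)\in\mathbb R^{p+1},\qquad\|q\|\le\rho.\tag{2}$$

Up to scaling, this is the one-step update of Ren and Liu's dual model with the exact kernel, with the softmax normalizer appended. We compare prompts by

$$\mathrm{dist}(D,D')=\max_{l,h}\sup_{\|q\|\le\rho}\big\|\Psi^D_{l,h}(q)-\Psi^{D'}_{l,h}(q)\big\|.$$

## From Covering Numbers to Generalization Bounds

### Concentration Under Arbitrary Dependence

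Covers in the supremum norm do not depend on the data, so martingale inequalities apply to them directly. All proofs are in the appendices.

**Lemma 1 (From Covers to Generalization).** *Suppose that for every real $j\ge0$, the class $\mathcal F$ contains an $e^{-j}$-net in supremum norm of size at most $e^{E(j)}$, where $E$ is nondecreasing. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$:*

$$|\bar{\mathcal L}(f)-\hat{\mathcal L}(f)|\le\frac C{\sqrt N}\Big(\sum_{j=0}^\infty e^{-j}\sqrt{E(j)}+\sqrt{\log(2/\delta)}\Big),$$

$$\bar{\mathcal L}(f)\le2\hat{\mathcal L}(f)+\frac{2E(\log N)+2\log(1/\delta)+3}N.$$

### Entropy of the Dual Model

For $t\ge3$, define the nondecreasing functions

$$k(t)=\Big\lceil\frac t{\log t}\Big\rceil,\qquad b_r(t)=\binom{r+k(t)}r,\qquad\Phi_r(t)=\min\{b_r(t),e^t\}.$$

For fixed $r$, we have $\Phi_r(t)=\Theta((t/\log t)^r)$.

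**Lemma 2 (Entropy of One Head).** *For $s\ge1$, the functions (2) have a cover of radius $e^{-s}$ in supremum norm whose logarithmic size is at most $Cps\min\{b_r(Cs),e^{2s}\}$.*

This estimate does not depend on the prompt length.

## Analysis of Multi-Layer Transformers

### Generalization Bound

Given $D$, layer $l$ acts on the query block by a map $\mathcal T_D^{(l)}$. We measure blocks by their largest token norm. Let $L_T$ be any common Lipschitz constant of these maps on blocks of norm at most $R$, and set

$$\Gamma=\sum_{j=0}^{N_L-1}L_T^{\,j},\qquad\Lambda=1+\log(d\,\Gamma).$$

The geometric sum $\Gamma$ is the factor that multiplies the kernel error in Shen, Wang, and Xiang's theorem.

**Lemma 3 (Accumulated Error).** *Under Assumption 1,*

$$\|f_D-f_{D'}\|_\infty\le C\sqrt H\,\Gamma\,\mathrm{dist}(D,D').$$

*One can always take $L_T\le C$, and then $\Lambda\le CN_L+\log d$.*

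Combining the three lemmas gives the main result.

**Theorem 4 (Upper Bound).** *Under Assumption 1, put $\mathfrak C(s)=d\,N_L\,s\,\Phi_r(Cs)$. For every joint law of the examples, with probability at least $1-\delta$,*

$$\mathcal L(f_{\mathcal D})\le\underbrace{\hat{\mathcal L}(f_{\mathcal D})}_{\text{observed loss}}+\ \mathrm{disc}_{\mathcal F}+C\sqrt{\frac{\mathfrak C(\Lambda)+\log(1/\delta)}N}.\tag{3}$$

*Also, with probability at least $1-\delta$,*

$$\mathcal L(f_{\mathcal D})\le2\hat{\mathcal L}(f_{\mathcal D})+\mathrm{disc}_{\mathcal F}+C\,\frac{\mathfrak C(\Lambda+\log N)+\log(1/\delta)}N.\tag{4}$$

*Each inequality holds simultaneously with any $f\in\mathcal F$ in place of $f_{\mathcal D}$.*

The last sentence allows the prompt to be reordered or rewritten after the data have been seen.

### A Matching Lower Bound

**Theorem 5 (Lower Bound).** *Let $N_L\ge132$, $p\ge r\ge1$, $d=Hp\le2^{N_L}$ and $t=\lfloor N_L/44\rfloor$. There is a causal Transformer with these dimensions, skip connections, ReLU feed-forward layers, one-token blocks and width $O(d)$, which satisfies Assumption 1 with absolute constants and has the following property.*

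*For all $N\ge2$ and $\delta\le1/25$, there is a process with $\mathrm{disc}_{\mathcal F}=0$ for which, with probability greater than $\delta$,*

$$\mathrm{gap}\ge c\min\left\{1,\sqrt{\frac{d\,t^2\,\Phi_r(t)+\log(1/\delta)}N}\right\}.$$

*Here $c>0$ is absolute.*

In the construction, later demonstrations record the label noise of earlier ones. Each of $t$ layers and $d$ value coordinates stores about $\Phi_r(t)$ numbers of $t$ bits each.

Fix constants in Assumption 1 at least as large as those of Theorem 5. Let $G^*$ be the least $g$ such that $\mathbb P(\mathrm{gap}>g)\le\delta$ for all models with the given dimensions and all processes.

**Corollary 6 (Optimal Rate).** *In the range of Theorem 5, for fixed $r$,*

$$G^*=\Theta\left(\min\left\{1,\sqrt{\frac{d\,N_L^{\,r+2}/(\log N_L)^r+\log(1/\delta)}N}\right\}\right).$$

*For growing $r$ and fixed $\delta$, the number of demonstrations needed to bring $G^*$ below a sufficiently small constant is $d\,e^{o(N_L)}$ if $r\le N_L^{1+o(1)}$. It is $d\,e^{\Theta(N_L)}$ if $r\ge N_L^{1+\Omega(1)}$.*

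### Comparison With Stability Bounds

The first term of (1) is a conditional average of the type $\bar{\mathcal L}$. For the exact model, the inequality $\mathcal L(f_{\mathcal D})\le\bar{\mathcal L}(f_{\mathcal D})+\mathrm{disc}_{\mathcal F}$ holds by definition, with no error terms. The statistical difficulty is the passage from $\bar{\mathcal L}$ to $\hat{\mathcal L}$. The rate in (1) does not survive this passage, even without skip connections.

**Proposition 7.** *For every $d$ there is a bounded one-layer model with one head, no skip connection and $W_Q=W_K=0$, with the following property. For every $N\ge2d$, some process has $\mathrm{disc}_{\mathcal F}=0$ and $\mathrm{gap}\ge\frac1{17}\sqrt{d/N}$ with probability at least $1/24$.*

Random features are exact for this model, and its stability is $O_d(1/N)$. With the observed loss as its first term, Theorem 10 of Shen, Wang, and Xiang would give $\mathrm{gap}\le O_d(1/N)+2\sqrt{2\log(2/\delta)/N}$. This fails for $\delta=1/25$, $d=10^4$ and large $N$.

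Theorem 5 also separates dependent from independent prompts. In its Transformer, the keys and values of a token depend only on that token. Lemma 3 therefore gives uniform stability $\beta\le Ce^\Lambda/N$. On i.i.d. data, a $\beta$-uniformly stable algorithm with loss in $[0,1]$ has gap $O(\beta\log N\log(1/\delta)+\sqrt{\log(1/\delta)/N})$ (Bousquet, Klochkov, and Zhivotovskiy 2020). As $N\to\infty$ with $\delta$ fixed, the coefficient of $N^{-1/2}$ for this one model is thus $O(1)$ on i.i.d. prompts, but at least $c\,t\sqrt{d\,\Phi_r(t)}$ on worst-case dependent prompts.

## Conclusion

For fixed key dimension, we have determined the worst-case generalization gap of ICL under arbitrary dependence up to constant factors. It is polynomial in depth, and it becomes exponential only when the key dimension exceeds the depth by a polynomial factor.

The results have limitations. The constants grow quickly with the logit bound $\rho^2$. The lower bound uses skip connections, high-precision tokens and strong dependence. We do not determine the sharp depth dependence for mixing prompts or for deep models without skip connections.

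## Appendix A: Proofs for the Upper Bound

### A.1 Proof of Lemma 1

Write $\Delta=\bar{\mathcal L}-\hat{\mathcal L}$. For a fixed bounded $g$, the Azuma–Hoeffding inequality gives

$$\mathbb P\big(|\Delta(g)|>\|g\|_\infty\sqrt{2x/N}\big)\le2e^{-x}.$$

For integers $j\ge0$, let $\pi_jf$ be a nearest point to $f$ in the $j$-th net, and put $\pi_{-1}f=0$. There are at most $e^{2E(j)}$ increments $\pi_jf-\pi_{j-1}f$, each of norm at most $4e^{-j}$.

Apply the inequality to each increment with $x_j=2E(j)+j+\log(4/\delta)$. The total failure probability is at most $\frac\delta2\sum_je^{-j}<\delta$. Since $|\Delta(f-\pi_jf)|\le2e^{-j}$, telescoping gives $|\Delta(f)|\le\sum_j4e^{-j}\sqrt{2x_j/N}$. This proves the first claim.

For the second, $e^{-x}\le1-x/2$ on $[0,1]$. Hence

$$\mathbb E[e^{-f(Z_i)}\mid\mathcal G_{i-1}]\le\exp\big(-\tfrac12\mathbb E[f(Z_i)\mid\mathcal G_{i-1}]\big).$$

Iterating gives $\mathbb E\exp\big(N(\bar{\mathcal L}(f)/2-\hat{\mathcal L}(f))\big)\le1$. Apply Markov's inequality and a union bound over the $1/N$-net. Passing from the net to $\mathcal F$ costs $3/N$. ∎

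### A.2 Proof of Lemma 2

Put $B=\rho^2$ and $\tilde v_i=(v_i/\rho,1)$, so that $\|\tilde v_i\|\le2$.

*Polynomial cover.* Let $t=Cs$ and $k=k(t)$. For large $C$, we have $k\ge eB\sqrt t$. Replacing the exponential in (2) by its Taylor polynomial of degree $k$ causes an error of at most

$$2e^B\frac{B^{k+1}}{(k+1)!}\le2e^B\Big(\frac{eB}{k+1}\Big)^{k+1}\le2e^Be^{-t/2}\le\tfrac12e^{-s}.$$

The truncated functions lie in a ball of radius $2e^B$ in a normed space of dimension $(p+1)b_r(t)$. By the volume bound, this ball has a cover of radius $e^{-s}/2$ and logarithmic size at most $(p+1)b_r(t)\log(1+8e^{B+s})$.

*Sampling cover.* Let $\phi$ be a Hilbert space feature map of $e^{\langle q,k\rangle}$. Then $\|\phi\|\le e^{B/2}$ on the ball of radius $\rho$. We have $\Psi(q)=W\phi(q)$, where $W$ is the average of the operators $\tilde v_i\otimes\phi(k_i)$.

The average $\widehat W$ of $m$ independently sampled terms satisfies $\mathbb E\|\widehat W-W\|_{\rm HS}^2\le4e^B/m$. For $m=\lceil16e^{2B+2s}\rceil$, some sample therefore approximates $\Psi$ uniformly within $e^{-s}/2$.

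The map $(k,\tilde v)\mapsto e^{\langle\cdot,k\rangle}\tilde v$ is $C$-Lipschitz into the supremum norm on the relevant balls. Round each sampled pair to a net of radius $e^{-s}/(2C)$. This gives a cover of logarithmic size at most $Cm(r+p+1)s\le Cpse^{2s}$. ∎

### A.3 Proof of Lemma 3

Fix a query block of norm at most $R$, one of its tokens, and a head. Write $\Psi^D_{l,h}(q)=(U,S)$ and $n=NL$. The head output is

$$a=\rho\,\frac{nU+u_0}{nS+s_0},$$

where $u_0$ and $s_0\ge0$ come from the query block. Let primes denote the same quantities under $D'$. Then

$$a-a'=\frac{\rho n(U-U')-n(S-S')a'}{nS+s_0}.$$

Since $S\ge e^{-\rho^2}$ and $\|a'\|\le\rho$, we get $\|a-a'\|\le2\rho e^{\rho^2}\mathrm{dist}(D,D')$. Thus $\mathcal T_D^{(l)}$ and $\mathcal T_{D'}^{(l)}$ differ by at most $C\sqrt H\,\mathrm{dist}(D,D')$.

Now run the same query under both prompts, and let $\varepsilon_l$ be the distance between the two query blocks after layer $l$. Both blocks have norm at most $R$. Hence $\varepsilon_0=0$ and

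$$\varepsilon_l\le L_T\varepsilon_{l-1}+C\sqrt H\,\mathrm{dist}(D,D').$$

Iterating and using the Lipschitz property of the loss proves the first claim.

To bound $L_T$, differentiate along a segment between two query blocks. Suppose the token attends to $n'$ tokens. In each head its attention weights satisfy $\pi_i\le e^{2\rho^2}/n'$, and

$$\dot a=\sum_i\pi_i\dot v_i+\sum_i\pi_i(v_i-a)\big(\langle\dot q,k_i\rangle+\langle q,\dot k_i\rangle\big).$$

Therefore

$$\|\dot a_h\|\le2\rho^2\|\dot q_h\|+\frac{e^{2\rho^2}}{n'}\sum_i\big(\|\dot v_{i,h}\|+2\rho^2\|\dot k_{i,h}\|\big).$$

By Minkowski's inequality over $h$, the concatenated output is $\kappa e^{2\rho^2}(1+4\rho^2)$-Lipschitz. Composing with $F^{(l)}$ gives $L_T\le C$. ∎

### A.4 Proof of Theorem 4

Put $s_j=\Lambda+j$. By Lemma 3, $\|f_D-f_{D'}\|_\infty\le Ce^\Lambda\mathrm{dist}(D,D')$. Cover each of the $HN_L$ functions $\Psi_{l,h}$ at radius $e^{-s_j}/(2C)$, and choose one prompt from every nonempty product cell. This gives an $e^{-j}$-net contained in $\mathcal F$. By Lemma 2, we may take

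$$E(j)=A\,dN_L\,s_j\min\{b_r(As_j),e^{2s_j}\},$$

where $A\ge4$ depends only on $R,\kappa,L_{\rm loss}$. The second part of Lemma 1 now gives (4).

For (3), it suffices to show that

$$\Sigma:=\sum_{j\ge0}e^{-j}\sqrt{s_j\min\{b_r(As_j),e^{2s_j}\}}\le C\sqrt{\Lambda\,\Phi_r(C\Lambda)}.\tag{5}$$

We know that $r\le d\le e^\Lambda$. Since $\Sigma$ is nondecreasing in $\Lambda$, we may multiply $\Lambda$ by a constant and assume that it is large in terms of $A$. Set $\theta=1/(16A)$.

*Case $r\le\Lambda^{1+\theta}$.* Put $k_1=k(4A\Lambda)$ and $b_1=b_r(4A\Lambda)$. Then

$$\log b_1\le k_1\log\big(e(1+r/k_1)\big)\le\frac{8A\Lambda}{\log\Lambda}\big(\theta\log\Lambda+O(\log\log\Lambda)\big)\le\Lambda.$$

In particular $b_1=\Phi_r(4A\Lambda)$. Moreover,

$$k(As_j)\le\frac{2As_j}{\log(A\Lambda)}\le\frac{s_j}\Lambda k_1.$$

The sequence $k\mapsto\log\binom{r+k}r$ is increasing, concave and zero at $k=0$. Hence $b_r(As_j)\le b_1^{s_j/\Lambda}\le b_1e^j$. It follows that

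$$\Sigma\le\sqrt{b_1}\sum_je^{-j/2}\sqrt{\Lambda+j}\le C\sqrt{\Lambda b_1}.$$

*Case $r>\Lambda^{1+\theta}$.* For large $\Lambda$ we have $k(As_j)\le s_j$, so $b_r(As_j)\le e^{r+s_j}$. Use this bound for $j>r$, and the bound $e^{2s_j}$ for $j\le r$. This gives

$$\Sigma\le(r+1)e^\Lambda\sqrt{\Lambda+r}+e^{\Lambda/2}\sum_{j>r}e^{-(j-r)/2}\sqrt{\Lambda+j}\le Ce^{3\Lambda}.$$

Take $t=12\Lambda/\theta$. For large $\Lambda$, we have $k(t)\le\Lambda$ and $\log t\le2\log\Lambda$. Consequently

$$b_r(t)\ge\big(r/k(t)\big)^{k(t)}\ge\Lambda^{\theta t/\log t}\ge e^{6\Lambda}.$$

Thus $\Phi_r(t)\ge e^{6\Lambda}$, and (5) holds in this case too. ∎

## Appendix B: Proofs for the Lower Bound

### B.1 Interpolation With Bounded Keys

**Lemma 8.** *For every integer $t\ge3$, the unit ball of $\mathbb R^r$ contains a set $\mathcal P$ of $\lfloor\Phi_r(t)\rfloor$ points with the following property. For every nonempty $\mathcal P'\subseteq\mathcal P$ and $\gamma\in\mathbb R^{\mathcal P'}$, the system*

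$$\sum_{\xi'\in\mathcal P'}e^{\langle\xi,\xi'\rangle}w_{\xi'}=\gamma_\xi\qquad(\xi\in\mathcal P')$$

*has a solution with $\|w\|_\infty\le e^{30t}\|\gamma\|_\infty$.*

*Proof.* Put $k=k(t)\le t$ and $\nu=\min\{r,t^2\}$. The grid $\{\alpha/k:\alpha\in\mathbb Z_{\ge0}^\nu,\ |\alpha|\le k\}$ lies in the unit ball and has $\binom{\nu+k}k$ points. This number is $b_r(t)$ if $\nu=r$. Otherwise it is at least $(t^2/k)^k\ge t^k\ge e^t$. Choose $\mathcal P$ inside the grid.

Write $x_0=1-\sum_{i\ge1}x_i$ and $\alpha_0=k-|\alpha|$. The polynomial

$$Q_\alpha(x)=\prod_{i=0}^\nu\binom{kx_i}{\alpha_i}$$

equals one at $\alpha/k$ and zero at the other grid points. It is a product of $k$ affine factors, each with coefficient $\ell_1$-norm at most $k(\nu+1)$.

Give power series the inner product $\langle f,g\rangle=\sum_\beta\beta!f_\beta g_\beta$. Then $\langle f,e^{\langle\xi,\cdot\rangle}\rangle=f(\xi)$ and $\|Q_\alpha\|^2\le k!\,(k(\nu+1))^{2k}$. Let $G$ be the matrix of the system. Pairing $\sum_\xi w_\xi e^{\langle\xi,\cdot\rangle}$ with each $Q_\alpha$ gives, for all $w$,

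$$\|w\|_\infty^2\le k!\,(k(\nu+1))^{2k}\,w^\top Gw.$$

So $G$ is invertible. If $Gw=\gamma$, then $w^\top Gw\le|\mathcal P|\,\|w\|_\infty\|\gamma\|_\infty$. Finally, since $\nu+k\le t^3$ and $k\le2t/\log t$,

$$|\mathcal P|\,k!\,(k(\nu+1))^{2k}\le(\nu+k)^{5k}\le t^{15k}\le e^{30t}.\qquad∎$$

### B.2 The Transformer

An *address* is a tuple $u=(l,c,\xi,j)\in[t]\times[d]\times\mathcal P\times[t]$. Its *word* is $\omega=(l,c,\xi)$. There are $K_0=dt^2|\mathcal P|$ addresses. An example is $z=(u,y,w)$ with $y\in\{0,1\}$ and $w\in[-1,1]$.

A token consists of registers $\mathsf P\in\mathbb R^{Hr}$ and $\mathsf C,\mathsf W,\mathsf G,\mathsf V,\mathsf A\in\mathbb R^d$, and scalars $\mathsf Y,\mathsf J,\mathsf S,\mathsf B,\mathsf O$. In the demonstration token of $z$, the register $\mathsf P$ equals $\xi$ in the head that owns value coordinate $c$, and is zero in the other heads. In addition,

$$\mathsf C=2^{-l}e_c,\qquad\mathsf W=we_c,\qquad\mathsf J=2^{-j},\qquad\mathsf Y=y.$$

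All other registers start at zero. The query token is the same, with $y$ and $w$ replaced by zero.

Let $\sigma$ be the ReLU. We use the coordinatewise maps

$$T(x)=2\sigma(x)-4\sigma(x-\tfrac12),\quad\operatorname{clip}(x)=\sigma(x)-\sigma(x-1),\quad\chi(x;g)=\sigma(x+g)-\sigma(x-g)-g.$$

For $g\ge0$, the map $\chi(\cdot;g)$ truncates to $[-g,g]$. The $i$-th iterate of $T$ sends $2^{-l}$ to $2^{i-l}$ if $i\le l$, and to zero otherwise.

Every layer computes $x'=x+W_Oa$ and then $x'+W_2\sigma(W_1x'+b_1)+b_2$. Queries and keys equal $\mathsf P$, and values equal $\mathsf V$. We set $W_O=0$ except in *read layers*, where $W_O$ adds $a$ to $\mathsf A$. Since $x=\sigma(x)-\sigma(-x)$, the feed-forward part can overwrite registers. Each numbered instruction below therefore takes one layer.

**Reading.** Repeat $t$ times:

1. $\mathsf C\leftarrow T(\mathsf C)$.
2. $\mathsf G\leftarrow\sigma(2\mathsf C-\mathbf 1)$.
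3. $\mathsf V\leftarrow\chi(\mathsf W;\mathsf G)$.
4. Read into $\mathsf A$, then $(\mathsf S,\mathsf A)\leftarrow\big(\mathsf S+d^{-1/2}\mathbf 1^\top\chi(\mathsf A;\mathsf G),\ 0\big)$.

**Amplification.** Repeat $J=N_L-6t$ times:

5. $\mathsf S\leftarrow\operatorname{clip}(8\mathsf S)$.

**Decoding.** Repeat $t$ times:

6. $(\mathsf B,\mathsf J)\leftarrow\big(\operatorname{clip}(3\mathsf S-1),\ T(\mathsf J)\big)$.
7. $(\mathsf S,\mathsf O)\leftarrow\big(3\mathsf S-2\mathsf B,\ \mathsf O+\sigma(\mathsf B+2\mathsf J-2)\big)$.

The depth is $4t+J+2t=N_L$. The loss is $|\operatorname{clip}(\mathsf O)-y|$.

A token with address $(l,c,\xi,j)$ has $(\mathsf G,\mathsf V)=(e_c,we_c)$ in the $l$-th read layer, and $(\mathsf G,\mathsf V)=(0,0)$ in the other read layers.

Suppose decoding starts from $\mathsf S=\sum_{i\le t}2b_i3^{-i}$ with $b_i\in\{0,1\}$. Then round $i$ sets $\mathsf B=b_i$ and shifts the expansion by one digit. Only round $j$ can change $\mathsf O$, so the output is $b_j$.

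For arbitrary inputs, the map $x\mapsto3x-2\operatorname{clip}(3x-1)$ preserves $[0,1]$. It follows that on every prompt, each register has norm at most one between layers. Each weight matrix has a bounded number of nonzero blocks, and each block is a bounded multiple of an identity or of $d^{-1/2}\mathbf 1^\top$. Thus Assumption 1 holds with absolute constants.

**Lemma 9 (Storage).** *Let $\mathcal U$ be a set of addresses, and let $m$ be an integer with $N+1\le8mK_0$. Fix the addresses of the demonstrations. For each word $\omega$ occurring in $\mathcal U$, designate $m$ demonstrations with that word as its carriers.*

*For any bits $(b_u)_{u\in\mathcal U}$, there are numbers $w_\omega\in[-1,1]$ with the following property. If the carriers of each $\omega$ have $w=w_\omega$ and all other demonstrations have $w=0$, then every query with address $u\in\mathcal U$ outputs $b_u$, whatever the labels are.*

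*Proof.* Put $\tau_\omega=\sum_{j:(\omega,j)\in\mathcal U}2b_{(\omega,j)}3^{-j}\in[0,1]$. For a query with word $\omega=(l,c,\xi)$, coordinate $c$ of the attention output in the $l$-th read layer is

$$a_c=\frac m{D_\omega}\sum_{\xi'}e^{\langle\xi,\xi'\rangle}w_{(l,c,\xi')}.$$

The sum runs over the words $(l,c,\xi')$ occurring in $\mathcal U$. The normalizer $D_\omega\in(0,e(N+1)]$ includes the query's own key and depends only on addresses.

We want $a_c=\sqrt d\,8^{-J}\tau_\omega$. For each $(l,c)$, this is a system as in Lemma 8, with

$$\|\gamma\|_\infty\le8eK_0\sqrt d\,8^{-J}\le e^{3t}d^{3/2}8^{-J}.$$

Here we used $|\mathcal P|\le e^t$ and $8et^2\le e^{2t}$. Since $d\le2^{N_L}$ and $N_L\ge44t$, the solution satisfies

$$\|w\|_\infty\le e^{33t}d^{3/2}8^{-J}\le2^{48t+1.5N_L-3(N_L-6t)}\le1.$$

The same estimate shows that $a_c\in[0,1]$. The query therefore has $\mathsf S=8^{-J}\tau_\omega$ after reading and $\mathsf S=\tau_\omega$ after amplification. Decoding returns $b_u$. ∎

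### B.3 Proof of Theorem 5

We use two processes. In both, the addresses are deterministic, and each label $y_i$ is a fair bit independent of the past. The query token of $Z_i$ is then deterministic, so $\mathbb E[f(Z_i)\mid\mathcal G_{i-1}]=1/2$ for every $f\in\mathcal F$. Hence

$$\mathrm{disc}_{\mathcal F}=0,\qquad\mathrm{gap}=\tfrac12-\hat{\mathcal L}(f_{\mathcal D}).$$

*The complexity term.* Put $n=\lfloor N/2\rfloor$, $K=\min\{K_0,n\}$ and $m=\lfloor n/K\rfloor$. Then $mK\ge n/2\ge N/6$ and $N+1\le4n\le8mK_0$. Fix a set $\mathcal U$ of $K$ addresses.

The first $mK$ demonstrations list each $u\in\mathcal U$ exactly $m$ times, with $w=0$. Let $b_u$ be the majority label at $u$, with ties resolved to zero. The next demonstrations, at most $mK$ in number, are the carriers given by Lemma 9. Their values $w$ depend only on the first $mK$ labels. All remaining examples have $w=0$, and all addresses are chosen in $\mathcal U$.

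Let $S_u$ be the sum of the $m$ signs $2y_i-1$ at address $u$ in the first part. By Lemma 9,

$$N\cdot\mathrm{gap}=\frac12\sum_{u\in\mathcal U}|S_u|+\sum_{i=mK+1}^N\Big(\frac12-|b_{u_i}-y_i|\Big).$$

Given the first part, the last sum is symmetric. It is therefore nonnegative with conditional probability at least $1/2$.

Since $\mathbb ES_u^2=m$ and $\mathbb ES_u^4\le3m^2$, Hölder's inequality gives $\mathbb E|S_u|\ge\sqrt{m/3}$. Also $\mathbb E(\sum_u|S_u|)^2\le K^2m$. By the Paley–Zygmund inequality, $\sum_u|S_u|\ge\frac K2\sqrt{m/3}$ with probability at least $1/12$. So with probability at least $1/24>\delta$,

$$\mathrm{gap}\ge\frac{K\sqrt{m/3}}{4N}\ge\frac1{17}\sqrt{\frac KN}.\tag{6}$$

*The confidence term.* Take $w=0$ throughout. The output is always zero, so $2N\cdot\mathrm{gap}$ is a sum of $N$ independent signs. Split these into $g=\min\{N,\lfloor\frac13\log(1/\delta)\rfloor\}\ge1$ groups, each of size at least $N/(2g)$.

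By symmetry and the Paley–Zygmund inequality for its square, the sum of a group of size $m'$ is at least $\sqrt{m'}/2$ with probability at least $3/32$. Hence

$$\mathrm{gap}\ge\sqrt{\frac g{32N}}$$

with probability at least $(3/32)^g>e^{-3g}\ge\delta$.

Choosing the process with the larger lower bound proves the theorem. ∎

### B.4 Proof of Corollary 6

Since $d\le2^{N_L}$, Lemma 3 gives $\Lambda\le CN_L$. The complexity in Theorem 4 is therefore at most $C\,dN_L^2\Phi_r(CN_L)$, and always $\mathrm{gap}\le1$. The complexity in Theorem 5 is at least an absolute constant times $dN_L^2\Phi_r(\lfloor N_L/44\rfloor)$. For fixed $r$, both are of order $dN_L^{r+2}/(\log N_L)^r$.

For growing $r$, use $(r/k)^k\le\binom{r+k}k\le(e(1+r/k))^k$ with $k=\Theta(N_L/\log N_L)$. It shows that $\log\Phi_r(\Theta(N_L))$ is $o(N_L)$ in the first regime and $\Theta(N_L)$ in the second. ∎

### B.5 Proof of Proposition 7

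An example is $(c,y,w)\in[d]\times\{0,1\}\times[0,4]^d$. Its demonstration token is $(e_c,y,w)$ and its query token is $(e_c,0,0)$. Let $W_V$ select $w$, and let the feed-forward map be $\sigma$. The output is $\hat y=\sum_iw_i/(N+1)$, and we take the loss $|\operatorname{clip}(\hat y_c)-y|$.

Use the first process of B.3 with the $K=d$ addresses $c\in[d]$, and let $b\in\{0,1\}^d$ be the vector of majorities. In place of the carriers, give the last $n$ demonstrations $w=\frac{N+1}n\,b$, and give all others $w=0$. Then $\hat y=b$, and the derivation of (6) applies unchanged. ∎
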